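# A COMPONENTWISE ERROR BOUND FOR DIFFERENTIABLE CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Assuming the Slater condition and an asymptotic constraint qualification, Mangasarian bounded the distance to the solution set of differentiable convex inequalities by a constant $\mu$ times the norm of the residual. We show that under the same hypotheses the $\infty$-norm bound holds component by component, with the same $\mu$. Each variable is charged only for violations of the constraints linked to it, discounted by $(\kappa-1)/(\kappa+1)$ per link, where $\kappa$ is a condition number of the system. The proof needs only a normwise bound and a finite $\kappa$, so it also covers every consistent linear system. The estimate is the exact worst case for every sparsity pattern and residual. Under the same two assumptions we obtain a weighted bound with the best constant, exponential decay for the Euclidean projection and, for patterns of polynomial growth, a passage between $q$-norms whose cost is independent of the size of the system.

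AMS Subject Classifications: 90C25, 90C31, 65F35

Key Words: Convex inequalities, error bound, condition number, sparsity, exponential decay

## SIGNIFICANCE AND EXPLANATION

In a large system each inequality usually involves few variables. If a point violates one inequality, a normwise error bound allows the same error in every variable. We show that in a well-conditioned system the violation can be repaired by a correction that dies out geometrically away from that inequality, and we find the exact worst-case rate.

## 1. Introduction

If $A$ is a nonsingular matrix and $A\bar x=b$, the error in a point $x$ can be estimated in norm or by components:

$$\|x-\bar x\|\le\|A^{-1}\|\,\|Ax-b\| \tag{1.1}$$

$$|x-\bar x|\le|A^{-1}|\,|Ax-b| \tag{1.2}$$

For band matrices the first estimate already yields a useful form of the second, because the entries of $A^{-1}$ decay geometrically at a rate fixed by the condition number [4,5]. Our aim is to prove such an implication for

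$$g(x)\le 0 \tag{1.3}$$

where $g:R^n\to R^m$ is differentiable and convex and the solution set $S$ is nonempty. The counterpart of (1.1) is

$$\operatorname{dist}_\gamma(x,S)\le\mu\,\|g(x)_+\|_\beta\quad\text{for all }x\in R^n \tag{1.4}$$

Hoffman [6] proved (1.4) for affine $g$, and Robinson [14] for bounded $S$ under the Slater condition, that $g(x)<0$ for some $x$. Mangasarian [11, Theorem 2.1] proved it under the Slater condition and the following asymptotic constraint qualification.

**(1.5)** Let $I$ be an index set and $\{p^k\}\subset S$ a sequence with $g_I(p^k)=0$ and $\nabla g_I(p^k)\ne0$. Let $M$ be an accumulation point of $\{\nabla g_I(p^k)\}$ if this sequence is bounded, and of $\{\nabla g_I(p^k)/\|\nabla g_I(p^k)\|\}$ otherwise. Then $Mz>0$ for some $z$.

His constant, in which $\alpha_{\gamma\infty}$ satisfies $\|\cdot\|_\gamma\le\alpha_{\gamma\infty}\|\cdot\|_\infty$, is

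$$\mu_{\beta\gamma}=\alpha_{\gamma\infty}\sup\{\|w\|_{\beta^*}\mid p\in S,\ w\ge0,\ wg(p)=0,\ \|w\nabla g(p)\|_1=1\}$$

Auslender and Crouzeix [2] removed differentiability, Li [10] related local bounds to Abadie's constraint qualification, and necessary and sufficient conditions for (1.4) were given in [8,9]. Exact constants for linear systems appear in [13], and recent bounds without the Slater condition in [12,19]. These are all normwise results, which do not say where the error lies. Exponential decay of sensitivity is known for graph-structured nonlinear programs [17], but locally, and under linear independence of the active gradients and a strong second order condition.

We strengthen the conclusion of Mangasarian's theorem rather than enlarge the class of systems satisfying (1.4). In Section 2 we define a condition number $\kappa$, finite under his hypotheses. We show that when $\kappa$ is finite, the $\infty$-norm bound (1.4) implies a componentwise bound with the same $\mu$, which may be the least constant in (1.4). In Section 3 we give a weighted form of (1.4) for monotonic norms, and in Section 4 we use it to change the norm. Examples show that the constants of Sections 2 and 3 and the exponent of Section 4 cannot be improved. To our knowledge the results are new even for linear inequalities.

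The notation follows [11]. Absolute values, positive parts and inequalities are taken entrywise, $xy$ is the scalar product, $e$ is a vector of ones, and $\|\cdot\|_{\gamma^*}$ is dual to $\|\cdot\|_\gamma$. The norms $\|\cdot\|_\gamma$ on $R^n$ and $\|\cdot\|_\beta$ on $R^m$ are assumed monotonic from now on: $|x|\le|y|$ implies $\|x\|\le\|y\|$. For an $m\times n$ matrix, $\|B\|=\max\{\|Bv\|_\beta\mid\|v\|_\gamma=1\}$, so that $|B|\le C$ implies $\|B\|\le\|C\|$. The diagonal entries of a diagonal matrix $D$ are written $D_j$. For $0\le\tau<1$ we put $\tau^0=1$ and $\tau^\infty=0$.

## 2. A Componentwise Error Bound for Differentiable Convex Inequalities

For $p\in S$ let $A(p)$ be $\nabla g(p)$ with row $i$ replaced by zero whenever $g_i(p)<0$. Convexity gives

$$A(p)(x-p)\le g(x)_+\quad\text{for all }x \tag{2.1}$$

Let $T(p)=\{t\mid A(p)t\le0\}$, and let $\lambda(p)$ be the least nonnegative number, finite by [6], such that

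$$\operatorname{dist}_\gamma(v,T(p))\le\lambda(p)\,\|(A(p)v)_+\|_\beta\quad\text{for all }v \tag{2.2}$$

For finite $\mu>0$ and $\kappa\ge1$, we call (1.3) **$(\mu,\kappa)$-conditioned** if (1.4) holds and

$$\lambda(p)\,\big\|\,|A(p)|\,\big\|\le\kappa\quad\text{for all }p\in S \tag{2.3}$$

Thus $\mu$ corresponds to $\|A^{-1}\|$ and $\kappa$ to $\|A^{-1}\|\|A\|$. We need two lemmas. Part (a) of the first is standard [9,10].

**2.1 Lemma**

(a) If (1.4) holds, then for each $p\in S$ we have $\lambda(p)\le\mu$, and $T(p)$ is the closure of the cone generated by $S-p$.

(b) If (1.4) holds and $A(p)$ is bounded on $S$, then (2.3) holds for some finite $\kappa$. This applies to every consistent linear system.

(c) Under the Slater condition and (1.5), the bound (1.4) holds with $\mu=\mu_{\beta\gamma}$, and (2.3) holds for some finite $\kappa$.

**Proof** (a) Let $C$ be the closed cone in question. By (2.1), $C\subset T(p)$. For any $v$ and $s\downarrow0$,

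$$\operatorname{dist}_\gamma(v,C)\le s^{-1}\operatorname{dist}_\gamma(p+sv,S)\le\mu s^{-1}\|g(p+sv)_+\|_\beta\to\mu\|(A(p)v)_+\|_\beta$$

Hence $C=T(p)$ and $\lambda(p)\le\mu$.

(b) This follows from (a) and, for linear systems, from [6].

(c) The first assertion is [11, Theorem 2.1]. Suppose that the left side of (2.3) tends to infinity along $\{p^k\}$. We may assume that all $p^k$ have the same active set $I$. By (a), $s_k:=\|\nabla g_I(p^k)\|\to\infty$, and we may assume that $\nabla g_I(p^k)/s_k\to M$. By (1.5) there is a $z$ with $Mz\ge2e$, so $\nabla g_I(p^k)z\ge s_ke$ for large $k$. Then for every $v$,

$$v-s_k^{-1}\|(A(p^k)v)_+\|_\infty\,z\in T(p^k)$$

Hence $s_k\lambda(p^k)$ is bounded, a contradiction. $\square$

The next lemma takes the place of invertibility. It selects a feasible point at which a prescribed rescaling of the error is normal to $S$.

**2.2 Lemma** Let (1.4) hold and let $D$ be a positive diagonal matrix. For each $x$ there is a $p\in S$ such that

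$$\|D(x-p)\|_\gamma\le\lambda(p)\,\|(A(p)D(x-p))_+\|_\beta \tag{2.4}$$

**Proof** Fix $p^0\in S$, let $c=\max_jD_j/\min_jD_j$, choose $L>c\|x-p^0\|_\gamma$, and put $K=\{y\in S\mid\|x-y\|_\gamma\le L\}$. Assign to $p\in K$ the set of points of $K$ nearest to $p+D(x-p)$ in the $\gamma$-norm. This map has a closed graph and nonempty convex values in the compact convex set $K$. By Kakutani's theorem [7] it has a fixed point $p$.

Let $z=x-p$. We may assume $z\ne0$. Separating $K$ from the open ball of radius $\|Dz\|_\gamma$ about $p+Dz$, we get a $\nu$ with

$$\|\nu\|_{\gamma^*}=1,\qquad \nu Dz=\|Dz\|_\gamma,\qquad \nu(y-p)\le0\ \text{ for }y\in K$$

We have $\nu_jz_j\ge0$ for all $j$. Otherwise, changing the sign of $z_j$ would increase $\nu Dz$ and leave $\|Dz\|_\gamma$ unchanged. Consequently

$$c^{-1}\|z\|_\gamma\le\frac{\nu Dz}{\max_jD_j}\le\nu z\le\nu(x-p^0)\le\|x-p^0\|_\gamma$$

Thus $\|z\|_\gamma<L$, and by convexity $\nu(y-p)\le0$ for all $y\in S$. By Lemma 2.1(a), $\nu t\le0$ for $t\in T(p)$. So $\|Dz\|_\gamma\le\nu(Dz-t)\le\|Dz-t\|_\gamma$ for all such $t$, and (2.2) gives (2.4). $\square$

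A **pattern** for (1.3) is a family of nonempty sets $N_1,\dots,N_m$ with union $\{1,\dots,n\}$ such that $A(p)_{ij}=0$ whenever $p\in S$ and $j\notin N_i$. The last requirement is met if $N_i$ contains the variables on which $g_i$ depends. We fix a pattern from now on.

A **walk** from the variable $j$ is an infinite sequence of constraints $i_0,i_1,\dots$, with repetitions allowed, such that $j\in N_{i_0}$ and $N_{i_k}\cap N_{i_{k+1}}\ne\emptyset$ for all $k$. Let $d(i,j)$ be the least $k$ such that $i_k=i$ in some walk from $j$, and $\infty$ if there is none. Extending a walk by one step at either end shows that

$$d(i,j)\le d(i,l)+1\ \text{ if }j,l\in N_{i'}\text{ for some }i',\qquad d(i,j)\le d(i',j)+1\ \text{ if }N_i\cap N_{i'}\ne\emptyset \tag{2.5}$$

For $r\ge0$ in $R^m$ define

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad R_j(r)=\sup_{\text{walks from }j}\ (1-\rho)\sum_{k=0}^\infty\rho^kr_{i_k}$$

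Splitting off the first step of a walk gives

$$R_j(r)=\max_{i,l}\{(1-\rho)r_i+\rho R_l(r)\mid j,l\in N_i\} \tag{2.6}$$

**2.3 Theorem** (Componentwise bound) Let (1.3) be $(\mu,\kappa)$-conditioned for $\beta=\gamma=\infty$. For each $x\in R^n$ there is a $p(x)\in S$ such that, for all $j$,

$$|x_j-p_j(x)|\le\mu R_j(g(x)_+)\le\mu\min\Big\{\|g(x)_+\|_\infty,\ \sum_{i=1}^m\rho^{d(i,j)}g_i(x)_+\Big\} \tag{2.7}$$

**Proof** The weights $(1-\rho)\rho^k$ add up to one. Constraint $i$ occurs in a walk from $j$ only at positions $k\ge d(i,j)$, whose total weight is $\rho^{d(i,j)}$. This proves the second inequality.

For the first, let $r=g(x)_+$, $\varepsilon>0$ and $u_j=R_j(r)+\varepsilon$. Take $p$ from Lemma 2.2 with $D_j=1/u_j$, and put

$$v=D(x-p),\qquad c=\|v\|_\infty,\qquad A=A(p),\qquad\lambda=\lambda(p)$$

We claim that $c\le\mu$. Suppose $c>0$. By (2.4), $\lambda>0$ and $(Av)_i\ge c/\lambda$ for some $i$. Let $P$ be the sum of the positive terms $A_{ij}v_j$ in this row, and $-Q$ the sum of the negative ones. Then $P-Q\ge c/\lambda$, while $P+Q\le c\kappa/\lambda$ by (2.3). Hence

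$$Q\le\frac c\lambda\cdot\frac{\kappa-1}{2}=\frac c\lambda\cdot\frac{\rho}{1-\rho}$$

Let $u'$ and $u''$ be the least and the greatest of the $u_j$, $j\in N_i$. By (2.6), $u'-\rho u''\ge(1-\rho)(r_i+\varepsilon)$. Therefore

$$
\begin{aligned}
r_i&\ge\sum_jA_{ij}v_ju_j&&\text{(By (2.1))}\\
&\ge u'P-u''Q=u'(P-Q)-(u''-u')Q\\
&\ge\frac c\lambda\cdot\frac{u'-\rho u''}{1-\rho}\ \ge\ \frac c\lambda\,(r_i+\varepsilon)
\end{aligned}
$$

It follows that $c<\lambda\le\mu$, as claimed. Thus $|x_j-p_j|\le\mu(R_j(r)+\varepsilon)$ for all $j$. These points $p$ stay bounded as $\varepsilon\downarrow0$, and any accumulation point serves as $p(x)$. $\square$

**2.4 Remark** By Lemma 2.1(c), Theorem 2.3 applies under the hypotheses of [11, Theorem 2.1] with $\mu=\mu_{\infty\infty}$. The point $p(x)$ then satisfies the conclusion of that theorem for $\beta=\infty$ and every $\gamma$, so the decay is gained at no cost in the constant. If every $N_i$ contains all the variables, (2.7) reduces to (1.4).

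We show next that $\mu$, $\kappa$, the pattern and the residual permit no better estimate.

**2.5 Theorem** Let $N_1,\dots,N_m$ be nonempty sets with union $\{1,\dots,n\}$, and let $\mu>0$, $\kappa\ge1$, $r\ge0$ and $j$ be given. There is an affine $g$ with this pattern which satisfies the Slater condition and (1.5), is $(\mu,\kappa)$-conditioned for $\beta=\gamma=\infty$, and has

$$g(0)=r,\qquad p_j\ge\mu R_j(r)\ \text{ for every }p\in S$$

**Proof** Write $u_l=R_l(r)$. Constant walks show that $u_l\ge r_i$ for $l\in N_i$. Put $j_0=j$. Given $j_k$, use (2.6) to choose $i_k$ and $j_{k+1}$ with $j_k,j_{k+1}\in N_{i_k}$ and

$$u_{j_k}=(1-\rho)r_{i_k}+\rho u_{j_{k+1}} \tag{2.8}$$

If $u_{j_k}=r_{i_k}$, replace $j_{k+1}$ by $j_k$, which preserves (2.8), and stop with $K=k$. Otherwise (2.8) forces $u_{j_{k+1}}>u_{j_k}$, so the process does stop. The indices $i_0,\dots,i_K$ are distinct, because $i_k=i_l$ with $k<l$ would give $u_{j_k}\ge u_{j_l}$ by (2.6) and (2.8). Define

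$$g_{i_k}(x)=r_{i_k}-\frac{x_{j_k}-\rho x_{j_{k+1}}}{\mu(1-\rho)},\qquad k=0,\dots,K$$

For each remaining $i$ choose an $l\in N_i$ and let $g_i(x)=r_i-x_l/\mu$.

We have $g(x+te)=g(x)-(t/\mu)e$, which gives the Slater condition, (1.5) and (1.4). Each row of $\nabla g$ has 1-norm at most $\kappa/\mu$, so Lemma 2.1(a) gives (2.3). Finally, if $p\in S$ then $p_{j_K}\ge\mu r_{i_K}=\mu u_{j_K}$, and backward induction with (2.8) gives $p_{j_0}\ge\mu u_{j_0}$. $\square$

**2.6 Example** Let $g_1(x)=\exp(x_1)-x_2$ and $g_2(x)=-x_1$, for which $\mu_{\infty\infty}=2$ [11, Example 2.3]. The active gradients are unbounded. Nevertheless the left side of (2.3) equals 1 where exactly one constraint is active, and is at most 4 at the corner $(0,1)$. We may take $\kappa=4$, $\rho=3/5$, $N_1=\{1,2\}$ and $N_2=\{1\}$. With $r=g(x)_+$, Theorem 2.3 gives

$$|x_1-p_1(x)|\le2\|r\|_\infty,\qquad|x_2-p_2(x)|\le\tfrac45r_1+\tfrac65\|r\|_\infty$$

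## 3. A Weighted Error Bound for Differentiable Convex Inequalities

For other norms we express locality by weights. Conjugating a linear operator by slowly varying weights is a device of Combes and Thomas [3]. Lemma 2.2 makes it available for inequalities.

**3.1 Theorem** (Weighted bound) Let (1.3) be $(\mu,\kappa)$-conditioned for monotonic norms $\beta,\gamma$. Let $0\le\theta<1/\kappa$, and let $D$ and $E$ be positive diagonal matrices of orders $n$ and $m$ with

$$|E_i/D_j-1|\le\theta\quad\text{whenever }j\in N_i \tag{3.1}$$

For each $x$ there is a $p\in S$ such that

$$\|D(x-p)\|_\gamma\le\frac{\mu}{1-\kappa\theta}\,\|Eg(x)_+\|_\beta \tag{3.2}$$

**Proof** Take $p$ from Lemma 2.2, and let $z=x-p$ and $A=A(p)$. By (3.1), $|A-EAD^{-1}|\le\theta|A|$. Hence by (2.1),

$$ADz=EAz+(A-EAD^{-1})Dz\le Eg(x)_++\theta|A|\,|Dz|$$

Now (2.4), (2.3) and Lemma 2.1(a) give $\|Dz\|_\gamma\le\mu\|Eg(x)_+\|_\beta+\kappa\theta\|Dz\|_\gamma$. $\square$

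Identity weights and $\theta=0$ give back (1.4). In general the point $p$ depends on $D$. In the Euclidean norm the ordinary projection serves for all the weights needed to estimate single components.

**3.2 Theorem** (Projection bound) Let (1.3) be $(\mu,\kappa)$-conditioned for $\beta=\gamma=2$, and let $p$ be the Euclidean projection of $x$ on $S$. Then (3.2) holds for this $p$ whenever $0\le\theta<1/\kappa$ and all the inequalities (3.1) are equalities. In particular, for every $j$ and every $\tau\in(\rho,1)$,

$$|x_j-p_j|\le\frac{\tau(1-\rho)}{\tau-\rho}\,\mu\,\Big(\sum_{i=1}^m\tau^{2d(i,j)}g_i(x)_+^2\Big)^{1/2} \tag{3.3}$$

**Proof** Let $z=x-p$, $A=A(p)$ and $\lambda=\lambda(p)$, and assume $z\ne0$. By Lemma 2.1(a), $zt\le0$ on $T(p)$. By Farkas' lemma, $A^Tw=z$ for some $w\ge0$. Among these $w$ choose the one minimizing $\frac12wEw$. The Karush-Kuhn-Tucker conditions of this quadratic program give a $y$ with

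$$\bar w:=Ew=(Ay)_+$$

Put $a=A^T\bar w$. For $t\in T(p)$ we have $\|\bar w\|^2=\bar wAy\le a(y-t)$, so (2.2) gives $\|\bar w\|^2\le\lambda\|a\|\|\bar w\|$. Hence

$$0<\|\bar w\|\le\lambda\|a\|$$

Let $\Delta=EAD^{-1}-A$ and $b=\Delta^T\bar w$. Since $E_i/D_j=1\pm\theta$ for $j\in N_i$, we have $|\Delta|=\theta|A|$ and $(1-\theta^2)E^{-1}AD=A-\Delta$. Consequently

$$\|b\|\le\kappa\theta\|a\|,\qquad(1-\theta^2)Dz=a-b$$

Therefore

$$
\begin{aligned}
\lambda\|a\|\,\|Eg(x)_+\|&\ge\bar wEAz&&\text{(By (2.1))}\\
&=(a+b)Dz=\frac{\|a\|^2-\|b\|^2}{1-\theta^2}\\
&\ge(\|a\|-\|b\|)\,\|Dz\|\ \ge\ (1-\kappa\theta)\|a\|\,\|Dz\|
\end{aligned}
$$

Since $\lambda\le\mu$, this proves (3.2).

To obtain (3.3) let $\theta=(1-\tau)/(1+\tau)$, which is less than $1/\kappa$ because $\tau>\rho$. Put

$$E_i=(1-\theta)\tau^{d(i,j)},\qquad D_j=1,\qquad D_l=\tau^{1+\min\{d(i,j)\,\mid\, l\in N_i\}}\ \text{ for }l\ne j$$

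Where an exponent is infinite, use instead $E_i=(1-\theta)\varepsilon$ and $D_l=\varepsilon$ with $\varepsilon>0$. By (2.5), each ratio $E_i/D_l$ with $l\in N_i$ equals $1-\theta$ or $(1-\theta)/\tau=1+\theta$. Apply (3.2), let $\varepsilon\downarrow0$, and note that $(1-\theta)/(1-\kappa\theta)=\tau(1-\rho)/(\tau-\rho)$. $\square$

**3.3 Example** Let $B$ be a nonsingular matrix with $B^{-1}\ge0$, and let $g(x)=-Bx$. The Slater condition and (1.5) hold. For every $x$ the point $x+B^{-1}g(x)_+$ is feasible. Moreover $S$ lies in the nonnegative orthant, and for $r\ge0$ the point $-B^{-1}r\le0$ has residual $r$. Hence, in the $q$-norm, $1\le q\le\infty$,

$$\text{the least constant that can stand in (3.2) is }\|DB^{-1}E^{-1}\|_q \tag{3.4}$$

Given $\mu>0$ and $\kappa\ge1$, take

$$(Bx)_i=\frac{x_i-\rho x_{i+1}}{\mu(1-\rho)},\qquad i=1,\dots,n,\quad x_{n+1}:=0$$

Then $\|B^{-1}\|_q\le\mu$ and $\|\,|B|\,\|_q\le\kappa/\mu$, so the system is $(\mu,\kappa)$-conditioned. For $0\le\theta<1$ let $\tau=(1-\theta)/(1+\theta)$, $D_j=\tau^j$ and $E_i=(1-\theta)\tau^i$. Equality holds in (3.1) for the bidiagonal pattern. The $k$th superdiagonal of $DB^{-1}E^{-1}$ has the constant entry $\mu(1-\rho)(\rho/\tau)^k/(1-\theta)$. Applying this matrix to $e$ gives

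$$\liminf_{n\to\infty}\|DB^{-1}E^{-1}\|_q\ge\frac{\mu(1-\rho)}{1-\theta}\sum_{k=0}^\infty\Big(\frac\rho\tau\Big)^k$$

The right side is $\mu/(1-\kappa\theta)$ if $\kappa\theta<1$, and is infinite otherwise. Thus in every $q$-norm the constant in (3.2) and the range of $\theta$ are the best that hold independently of $n$.

## 4. A Change of Norm for Differentiable Convex Inequalities

In [11] the norm of the error is changed through the factor $\alpha_{\gamma\infty}$. Carrying (1.4) from the $q$-norm to the $s$-norm in this way costs $n^\sigma$ or $m^\sigma$, where $\sigma=|1/q-1/s|$. For matrices with off-diagonal decay that are bounded below, such a dependence on size is known to be avoidable [1,16,18]. We avoid it for inequalities by combining Theorem 3.1 with the idea of weighted extrapolation [15].

Let $\delta$ be a positive integer. A pattern has **growth $(C,\delta)$** if, for $k=1,2,\dots$, all the sets $\{i\mid d(i,j)<k\}$ and $\{j\mid d(i,j)<k\}$ have at most $Ck^\delta$ elements. Band patterns have $\delta=1$.

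**4.1 Theorem** Let $1\le q,s\le\infty$, and let (1.3) be $(\mu,\kappa)$-conditioned for $\beta=\gamma=q$. Put

$$\tau=\frac{2\kappa-1}{2\kappa+1},\qquad G=\max\Big\{\max_j\sum_i\tau^{d(i,j)},\ \max_i\sum_j\tau^{d(i,j)}\Big\}$$

Then for all $x$,

$$\operatorname{dist}_s(x,S)\le3\mu\,G^{\sigma}\,\|g(x)_+\|_s \tag{4.1}$$

If the pattern has growth $(C,\delta)$, then $G\le C\,\delta!\,(\kappa+\frac12)^\delta$, regardless of $m$ and $n$.

**Proof** We may assume that $\sigma>0$ and $r=g(x)_+\ne0$. Call a positive diagonal $D$ slow if $D_j\ge\tau D_l$ whenever $j$ and $l$ lie in a common $N_i$. For such a $D$ let $\hat D_i=\min_{j\in N_i}D_j$. Then (3.1) holds with $\theta=1/(2\kappa)$ and $E=(1+\theta)\hat D$. By Theorem 3.1 there is a $p\in S$ with

$$\|D(x-p)\|_q\le3\mu\|\hat Dr\|_q \tag{4.2}$$

*Case $s<q$.* Put $f_i=(r_i/\|r\|_s)^{s\sigma}$ and $h_j=\max_i\tau^{d(i,j)}f_i$. Since $\sigma\le1$,

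$$\sum_jh_j^{1/\sigma}\le\sum_if_i^{1/\sigma}\sum_j\tau^{d(i,j)}\le G \tag{4.3}$$

For $\varepsilon>0$ the matrix with entries $D_j=1/(h_j+\varepsilon)$ is slow by (2.5). Where $r_i>0$ we have $\hat D_ir_i\le r_i/f_i=\|r\|_s(r_i/\|r\|_s)^{s/q}$, so $\|\hat Dr\|_q\le\|r\|_s$. By Hölder's inequality and (4.2),

$$\operatorname{dist}_s(x,S)\le\|h+\varepsilon e\|_{1/\sigma}\|D(x-p)\|_q\le3\mu\|h+\varepsilon e\|_{1/\sigma}\|r\|_s$$

Letting $\varepsilon\downarrow0$ and using (4.3) gives (4.1).

*Case $s>q$.* Let $s^*$ and $q^*$ be the conjugate exponents, so that $1/s^*=1/q^*+\sigma$. By separation there is a $\nu$ with $\|\nu\|_{s^*}=1$ and $\operatorname{dist}_s(x,S)\le\nu(x-p)$ for all $p\in S$. Put

$$f_j=|\nu_j|^{s^*\sigma},\qquad h_i=\max_j\tau^{d(i,j)}f_j,\qquad D_j=\varepsilon+\min\{h_i\mid j\in N_i\}$$

As in (4.3), $\|h\|_{1/\sigma}\le G^\sigma$. By (2.5), $\varepsilon+\tau h_i\le D_j\le\varepsilon+h_i$ for $j\in N_i$. So $D$ is slow and $\hat D_i\le h_i+\varepsilon$. Also $D_j\ge f_j$, whence $\|D^{-1}\nu\|_{q^*}\le1$. With $p$ from (4.2), Hölder's inequality gives

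$$\operatorname{dist}_s(x,S)\le\|D(x-p)\|_q\le3\mu\|\hat Dr\|_q\le3\mu\|h+\varepsilon e\|_{1/\sigma}\|r\|_s$$

and (4.1) follows as before.

Finally, under growth $(C,\delta)$, summation by parts gives

$$G\le C(1-\tau)\sum_{k\ge1}k^\delta\tau^{k-1}\le C(1-\tau)\sum_{k\ge1}k(k+1)\cdots(k+\delta-1)\tau^{k-1}=\frac{C\,\delta!}{(1-\tau)^\delta}$$

and $1/(1-\tau)=\kappa+\frac12$. $\square$

The resulting constant is of order $\mu\kappa^{\delta\sigma}$. Our last example shows that the exponent $\delta\sigma$ cannot be lowered for any $\delta$, $q$ and $s$.

**4.2 Example** Suppose first that $s\le q$, and let $K$ be a positive integer. Index the variables and the constraints by the vectors $j$ of $\delta$ nonnegative integers with $|j|:=j_1+\dots+j_\delta<K$. There are $c_k=\binom{k+\delta-1}{\delta-1}\le K^{\delta-1}$ indices with $|j|=k$, and $n\ge K^\delta/\delta!$ in all. With $e^l$ the $l$th unit vector of $R^\delta$, define $U\ge0$ by $(Ux)_0=0$ and

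$$(Ux)_j=\Big(\frac{c_{k-1}}{c_k}\Big)^{1/q}\sum_{l:\,j_l>0}\frac{j_l}{k}\,x_{j-e^l}\qquad\text{for }|j|=k\ge1$$

Without its leading factor, the block leading from level $k-1$ to level $k$ has row sums 1 and column sums $(k+\delta-1)/k=c_k/c_{k-1}$. By Jensen's inequality $\|U\|_q\le1$. Since $U^K=0$, it follows that $\|(I-U)^{-1}\|_q\le K$.

Let $B$ be $I-U$ with row 0 multiplied by $K^{1/q-1}$. Then $B^{-1}\ge0$ and $\|\,|B|\,\|_q\le2$. The matrix $B^{-1}$ differs from $(I-U)^{-1}$ only in column 0, which is the vector $y$ with entries $y_j=K^{1-1/q}c_{|j|}^{-1/q}$. Since $\|y\|_q=K$,

$$\|B^{-1}\|_q\le2K,\qquad\|B^{-1}\|_s\ge\|y\|_s\ge n^{1/s}K^{1-\delta/q}\ge K^{1+\delta\sigma}/\delta!$$

By (3.4), the system $-Bx\le0$ is $(2K,4K)$-conditioned in the $q$-norm, while its least constant in the $s$-norm is at least $K^{1+\delta\sigma}/\delta!$. In the pattern of $B$, $d(i,j)<k$ implies $\|i-j\|_\infty\le k$, so the growth is $(3^\delta,\delta)$ for every $K$. Letting $K\to\infty$ proves the claim.

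For $s>q$, construct $B$ for the exponents $q^*$ and $s^*$ and use its transpose.
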